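# Centrally Symmetric Polytopes for Sparse Recovery up to Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system $y=Ax$ of $d$ equations in $n>d$ unknowns. Minimizing the $\ell^1$ norm finds every solution with $k$ nonzeros only if the projected cross polytope is centrally $k$-neighborly. This costs a logarithmic factor in the number of equations.

We show that the cost disappears when the cross polytope is replaced by another centrally symmetric polytope. For the integer Vandermonde matrix we construct a norm, given by a linear program of size polynomial in $n$, whose minimization recovers every real vector with at most $d/2$ nonzeros. No method can go further. For arbitrary distinct complex nodes we give a semidefinite-representable norm, in closed form, with the same property. More generally, an integer matrix of full row rank admits such a linear program at sparsity $k$ exactly when polynomial-size Boolean circuits can decode its $k$-sparse vectors to high precision.

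We also treat the weak and sectional forms of the problem for $d\sim\delta n$. With suitable matrices, polynomial-size linear programs reach the best thresholds for $k/d$ available to any matrix and any decoder. The sectional threshold is $1/2$. The weak threshold, for recovery of whole faces, lies between $2/(4-\delta)$ and $1/(1+\sqrt{1-\delta})$. Our norms depend on the matrix and have exponentially large coefficients, and the results concern noiseless data.

## 1. Introduction

### 1.1. *Central Neighborliness and Its Limits*

Cyclic polytopes in $\mathbf R^d$ are $\lfloor d/2\rfloor$-neighborly, however many vertices they have. As a consequence, linear programming recovers every *nonnegative* $k$-sparse vector from $2k+1$ moments [12]. Here $k$-sparse means having at most $k$ nonzeros.

Vectors with arbitrary signs lead to the cross polytope $C\subset\mathbf R^n$. Donoho [9] showed that $\ell^1$ minimization recovers every $k$-sparse $x$ from $Ax$ exactly when $AC$ has $2n$ vertices and is centrally $k$-neighborly. In [10] he proved that random projections achieve this with $k$ proportional to $d$ when $n$ is proportional to $d$. For $n=2d$ his bound is $k\approx0.089\,d$.

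No choice of $A$ brings this to the level of the cyclic polytope. McMullen and Shephard [22] proved $k\le(d+1)/3$ for $n\ge d+2$. Linial and Novik [19] proved
$$k\le 1+\frac{\mathrm{const}\cdot d}{1+\log(n/d)}.$$
Yet Prony's algebraic method decodes signed $k$-sparse vectors from $2k$ moments [13, Chapter 2]. We ask whether this gap is the price of using a tractable convex relaxation.

### 1.2. *Changing the Polytope*

A norm $N$ on $\mathbf R^n$ *recovers* $x$ if $x$ is the unique solution of
$$\min N(x')\quad\text{subject to}\quad Ax'=y,\qquad\text{where } y=Ax. \tag{1.1}$$
If $N(x)=1$ and $B$ is the unit ball, this says that $Ax$ lies on the relative boundary of $AB$ and has no other preimage in $B$.

The bare existence of a good norm is easy. If $A$ is one-to-one on $k$-sparse vectors, let $B$ be the convex hull of the $k$-sparse $x$ with $\|Ax\|_2=1$. Strict convexity of the Euclidean ball shows that this atomic norm [6] recovers all $k$-sparse vectors. But its description runs over all $\binom nk$ supports, which is the search that convex relaxation is meant to avoid.

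The *size* of rational data is its total binary length. We say that $N$ has *LP size* at most $s$ if
$$N(x)=\min\{e^Tz:\ Ez\ge Gx\},\qquad x\in\mathbf R^n,$$
for rational $e,E,G$ of total size at most $s$. Then $B$ is a centrally symmetric polytope, and (1.1) is one fixed linear program in which $y$ appears only on the right-hand side.

**Theorem 1.** *Let $2\le d<n$, and let $A=(i^j)$, with rows $0\le j<d$ and columns $1\le i\le n$. There is a norm on $\mathbf R^n$, of LP size polynomial in $n$, that recovers every vector with at most $\lfloor d/2\rfloor$ nonzeros. Its linear program can be written down in time polynomial in $n$.*

There is no condition on the positions, signs or magnitudes of the nonzeros. The bound is optimal for every matrix and every method. Indeed, some nonzero vector in $\ker A$ has at most $d+1$ nonzeros, and if $2k>d$ it is a difference of two $k$-sparse vectors.

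### 1.3. *A Norm in Closed Form*

If semidefinite constraints are allowed, the norm can be displayed. Let $t_1,\dots,t_n$ be distinct complex numbers, let $2\le 2k<n$, and put $A=(t_i^{\,j})$, $0\le j<2k$. Choose $R\ge1$ with $|t_i|\le R$ and $|t_i-t_l|\ge1/R$ for $i\ne l$. Set
$$\kappa=(2R)^{4k},\qquad L=(2\kappa^4)^k .$$
From $y=Ax$ form the $k$ by $k$ Hankel matrices
$$H=(y_{a+b}),\qquad H_i=(y_{a+b+1}-t_iy_{a+b}),\qquad 0\le a,b<k .$$
Let $\|\cdot\|_{(r)}$ denote the sum of the $r$ largest singular values, with $\|\cdot\|_{(0)}=0$. Define seminorms of $x$ by
$$p_{ir}=\|H\|_{(r)}+\kappa^2\|H_i\|_{(r-1)},\qquad q_{ir}=\|H\|_{(r-1)}+\kappa^2\|H_i\|_{(r)} .$$

**Theorem 2.** *The formula*
$$N(x)=\sum_{i=1}^n\max\Big\{\frac{|x_i|}{L}+\sum_{r=1}^kq_{ir},\ \ \sum_{r=1}^k\max(p_{ir},q_{ir})\Big\} \tag{1.2}$$
*defines a norm on $\mathbf C^n$ that recovers every $k$-sparse vector from its $2k$ moments $Ax$. The norm is representable by $O(nk)$ Hermitian linear matrix inequalities of order at most $2k$.*

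When the $t_i$ are the $n$th roots of unity, the data are the first $2k$ discrete Fourier coefficients. The spikes need not be separated, in contrast with the guarantees for $\ell^1$ minimization [5].

### 1.4. *Linear Programs and General Algorithms*

Theorem 1 comes from a principle that applies to other matrices as well.

**Definition 1.** A *$p$-bit decoder* for $(A,k)$ is a Boolean circuit of the following kind. For some integer $q\ge0$, it reads a vector $v\in2^{-q}\mathbf Z^d\cap[-1,1]^d$ and returns a vector $\hat x$ of binary fixed-point numbers. Whenever $x$ is $k$-sparse, $\|Ax\|_\infty=1$ and $\|v-Ax\|_\infty\le2^{-q}$, the output satisfies $\|\hat x-x\|_\infty\le2^{-p}$. The size of the decoder counts its inputs, gates and outputs.

**Theorem 3.** *Let $A$ be an integer $d$ by $n$ matrix of rank $d$ and size $\ell$. Let $1\le k\le d/2$, and suppose every $2k$ columns are independent. There is an integer $p_0$, bounded by an absolute polynomial in $\ell$, such that the following hold.*

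(a) *From a $p_0$-bit decoder of size $s$ one can compute, in time polynomial in $s+\ell$, a linear program for a norm that recovers every real $k$-sparse vector.*

(b) *If a norm of LP size $s$ recovers every $k$-sparse vector, then for each $p$ there is a $p$-bit decoder of size polynomial in $s+\ell+p$.*

So for uniform sparse recovery, minimizing a polyhedral norm is as powerful as any finite-precision algorithm, up to polynomial factors. In (a), a fixed precision yields exact recovery, even of entries far too small for the decoder to see.

### 1.5. *Weaker Notions of Neighborliness*

Fix $0<\delta<1$, and let $d=\lfloor\delta n\rfloor$ and $k=\lfloor\rho d\rfloor$, with $n\to\infty$. Ordinary, sectional and weak neighborliness in [10] correspond to three tasks:

- (N) Recover every $k$-sparse vector.
- (S) For a fraction $1-o(1)$ of the $k$-sets $S$, recover every vector supported in $S$.
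- (W) For a fraction $1-o(1)$ of the $(k-1)$-faces of $C$, recover every vector in the closed cone over the face.

Let $\bar\rho_N(\delta)$, $\bar\rho_S(\delta)$, $\bar\rho_W(\delta)$ be the suprema of the $\rho\le1$ for which some sequence of real matrices is one-to-one on a set of vectors of the required kind. No matrix and no decoder can exceed these thresholds.

**Theorem 4.** *Let $0<\delta<1$.*

(a) *For each task and each fixed $\rho$ below its threshold, the task is performed by rational matrices of size polynomial in $n$ and norms of LP size polynomial in $n$. The polynomial may depend on $\rho$ and $\delta$.*

(b) *We have $\bar\rho_N(\delta)=\bar\rho_S(\delta)=\frac12$, and*
$$\frac{2}{4-\delta}\ \le\ \bar\rho_W(\delta)\ \le\ \frac1{1+\sqrt{1-\delta}}. \tag{1.3}$$

We do not determine $\bar\rho_W$ exactly. At $\delta=\frac12$, (1.3) places it between $0.571$ and $0.586$. The weak threshold $\rho_W$ of [10] is about $0.385$ there, and stays below $\frac12$ until $\delta\approx0.701$.

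### 1.6. *The Source of the Logarithm*

A norm is *unconditional* if it is invariant under changing the sign of any single coordinate. Weighted, sorted and grouped $\ell^1$ norms are examples. The Appendix shows that this symmetry alone forces the logarithm.

**Theorem 5.** *Let $k\ge 2$ be even, $k<n$, and let $N$ recover every $k$-sparse vector from a real $d$ by $n$ matrix. If $N_u\le N\le DN_u$ for an unconditional norm $N_u$, then*
$$d\,\log(1+4D)\ \ge\ \frac k4\log\frac n{2k}.$$

The norms of Theorem 1 must therefore be far from all unconditional norms when $n/d$ is large. Our constructions use exponentially large coefficients. We claim no useful tolerance to noise, and no gain in speed over Prony's method.

### 1.7. *Related Work*

To our knowledge, no earlier norm with a polynomial-size description was known to recover all signed $k$-sparse vectors from $O(k)$ measurements, uniformly in $n$. Traonmilin, Gribonval and Vaiter [28] show that $\ell^1$ is an optimal convex regularizer for criteria based on restricted isometry; there the regularizer is not adapted to the matrix. When amplitudes are drawn from a fixed distribution, $k/d$ can approach 1 [11], [29]. Task (W) asks for all amplitudes at once, and (1.3) shows that this is strictly harder.

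Several of our tools have precedents.

- The matrices $H_i$ come from the matrix pencil form of Prony's method [17]. Differences of the norms $\|\cdot\|_{(r)}$ are used for rank constraints in [14].
- Continuous maps can be realized as solution maps of parametric convex programs [2], and piecewise affine ones by linear programs [15]. Lemma 2.1 is a version for norms, with control of size. Compare the passage from networks to extended formulations in [16].
- Simulating Boolean gates by linear inequalities goes back to [8].
- Shifted copies are used to overcome unreliable comparators in [7], and are combined by a median in [21].
- Homogeneous networks for sparse recovery are studied in [3], without polynomial bounds on size.

The main additional step here is to compute, continuously and in polynomial size, an upper bound for $|x|$ that has *exactly* the support of $x$.

The upper bound in (1.3) follows the face ring method behind the Adin–Stanley bound for centrally symmetric spheres; see [23]. The hard Lefschetz theorem for spheres lets us apply it to arbitrary decoders.

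## 2. Recovery and Envelopes

We first reduce the construction of a norm to that of a piecewise linear function of $y$. Write $w_+=\max(w,0)$.

A *ramp circuit* with input $y$ is a list of gates
$$g_j=\big(\varphi_j(y,g_1,\dots,g_{j-1})\big)_+,\qquad j=1,\dots,m,$$
where the $\varphi_j$ are rational linear forms. Its outputs are rational linear forms in $y$ and the gates. Its size is the size of all these forms. Such circuits compute maxima, minima and absolute values.

Two maps $c,b:\mathbf R^d\to\mathbf R^n$ *trap* $x$ if, for $y=Ax$, the vector $x$ is the one and only solution $x'$ of
$$Ax'=y,\qquad |x_i'-c_i(y)|\le b_i(y)\quad(1\le i\le n).$$
The map $b$ is an *envelope of order $k$* if every $k$-sparse $x$ satisfies
$$b_i(Ax)\ge|x_i|\ \text{ for all } i,\qquad b_i(Ax)=0\ \text{ when }x_i=0. \tag{2.1}$$
If every $k$ columns of $A$ are independent, an envelope together with $c=0$ traps all $k$-sparse vectors.

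**Lemma 2.1.** *Let $A$ be rational, and let $c,b$ be the outputs of a ramp circuit. One can compute in polynomial time a linear program for a norm that recovers $x$ whenever both $x$ and $-x$ are trapped.*

*Proof.* Let the integer $M\ge1$ bound the absolute values of the coefficients of the circuit, and put $\lambda_j=n(2M+1)^{m+1-j}$. Write $c_i(y,z)$ and $b_i(y,z)$ for the output forms with variables $z$ in place of the gates. With $y=Ax$, define
$$N_0(x)=\min\ \sum_j\lambda_jz_j+\sum_iv_i$$
subject to
$$z_j\ge0,\quad z_j\ge\varphi_j(y,z),\quad v_i\ge0,\quad v_i\ge\pm\big(x_i-c_i(y,z)\big)-b_i(y,z).$$
The constraints are linear and homogeneous in $(x,z,v)$. Hence $N_0$ is convex, positively homogeneous and nonnegative. We claim that
$$N_0(x)=\sum_j\lambda_jg_j(y)+h(x),\qquad h(x)=\sum_i\big(|x_i-c_i(y)|-b_i(y)\big)_+ . \tag{2.2}$$

The choice $z=g(y)$ attains this value. For any feasible $(z,v)$, put $e_j=|z_j-g_j(y)|$. The constraints give $z_j-g_j\ge-M\sum_{l<j}e_l$. Considering the two possible signs of $z_j-g_j$, we obtain
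$$z_j-g_j\ge e_j-2M\sum_{l<j}e_l .$$
Also $\sum_iv_i\ge h(x)-2nM\sum_je_j$. The objective therefore exceeds the value in (2.2) by at least
$$\sum_je_j\Big(\lambda_j-2M\sum_{l>j}\lambda_l-2nM\Big)=n\sum_je_j\ge0 .$$
This proves (2.2).

Now set $N(x)=N_0(x)+N_0(-x)+\|Ax\|_1$, a seminorm. If $N(x)=0$, then $Ax=0$, all gates vanish, and $N(x)=2\|x\|_1$. So $N$ is a norm.

On the set $\{x':Ax'=Ax\}$, the function $N(x')$ equals $h(x')+h(-x')$ plus a constant. If $x$ and $-x$ are trapped, this sum vanishes at $x$ and is positive elsewhere. $\square$

## 3. The Main Construction

We now prove Theorems 1 and 3, given two lemmas that are established in Sections 4 and 5.

### 3.1. *From Decoders to Norms*

**Lemma 3.1.** *For the matrix of Theorem 1 and $k=\lfloor d/2\rfloor$, a $p$-bit decoder can be constructed in time polynomial in $n+p$.*

For $A$ as in Theorem 3, let $a$ be the largest absolute value of an entry, and put
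$$\Lambda=(da^2)^{k+1},\qquad p_0=\big\lceil1+(4k^2+2)\log_2(4\Lambda)\big\rceil . \tag{3.1}$$
Cramer's rule, applied to a nonsingular $k$ by $k$ submatrix, gives
$$\|z\|_\infty\le\Lambda\|Az\|_\infty\qquad\text{for all $k$-sparse } z. \tag{3.2}$$

**Lemma 3.2.** *For $A$ as in Theorem 3, a $p_0$-bit decoder can be converted in polynomial time into a ramp circuit computing an envelope of order $k$.*

Lemmas 3.2 and 2.1 give Theorem 3(a). Every $d$ columns of the Vandermonde matrix are independent, so Lemma 3.1 then gives Theorem 1.

### 3.2. *From Norms to Decoders*

For Theorem 3(b), solve (1.1) with right-hand side $v$, and round the answer. The program is feasible because $A$ has rank $d$, and it can be solved in polynomial time.

We use the sensitivity theorem for linear programs [26, Theorem 10.5]. Suppose two programs in $m$ variables have finite optima and differ only in their right-hand sides, by at most $\eta$ in each entry. Then every optimal solution of one lies within $m\beta\eta$, in the maximum norm, of an optimal solution of the other. Here $\beta$ bounds the entries of the inverses of the nonsingular submatrices of the constraint matrix.

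In our case $\log(m\beta)$ is polynomial in $s+\ell$. For the right-hand side $Ax$, every optimal solution has $x'=x$. So it suffices to take $q$ equal to $p$ plus a polynomial in $s+\ell$. A polynomial-time computation has polynomial-size circuits, and (b) follows. $\square$

## 4. Hankel Matrices

We use the notation of Section 1.3.

### 4.1. *An Explicit Envelope*

Let $\sigma_r$ denote the $r$th largest singular value, and define
$$\beta_i(y)=\sum_{r=1}^k\big(\sigma_r(H)-\kappa^2\sigma_r(H_i)\big)_+ .$$

**Lemma 4.1.** *The map $b=L\beta$ satisfies (2.1) for every $k$-sparse $x\in\mathbf C^n$.*

*Proof.* Let $S$ be a $k$-set containing the support of $x$, and let $V=(t_l^{\,a})_{0\le a<k,\ l\in S}$. Then
$$H=V\,\mathrm{diag}(x_l)\,V^T,\qquad H_i=V\,\mathrm{diag}\big((t_l-t_i)x_l\big)\,V^T .$$
We have $\|V\|\le kR^{k-1}$. The entries of $V^{-1}$ are coefficients of Lagrange polynomials, so $\|V^{-1}\|\le k(2R^2)^{k-1}$. Hence $2R\|V\|^2\le\kappa$ and $R\|V^{-1}\|^2\le\kappa$.

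Let $x_{(r)}$ be the $r$th largest modulus of an entry of $x$. Let $x^i$ be $x$ with its $i$th entry set to zero. The two factorizations give, for $r\le k$,
$$\kappa^{-1}x_{(r)}\le\sigma_r(H)\le\kappa x_{(r)},\qquad \kappa^{-1}x^i_{(r)}\le\sigma_r(H_i)\le\kappa x^i_{(r)} . \tag{4.1}$$
If $x_i=0$, then $x^i=x$, and (4.1) gives $\beta_i=0$.

Otherwise $|x_i|=x_{(m)}$ for some $m\le k$. Let $r\ge m$ be the first index with $x_{(r+1)}\le x_{(r)}/(2\kappa^4)$. Since $x_{(k+1)}=0$, we have $r\le k$. By minimality, $x_{(r)}\ge(2\kappa^4)^{1-k}|x_i|$. Also $x^i_{(r)}=x_{(r+1)}$, because $r\ge m$. Thus
$$\beta_i\ge\kappa^{-1}x_{(r)}-\kappa^3x_{(r+1)}\ge\frac{x_{(r)}}{2\kappa}\ge\frac{|x_i|}L. \qquad\square$$

### 4.2. *Proof of Theorem 2*

Formula (1.2) is built from seminorms by sums and maxima, and it dominates $\|x\|_1/L$. So it is a norm. Since $p_{ir}-q_{ir}=\sigma_r(H)-\kappa^2\sigma_r(H_i)$, it can be rewritten as
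$$N(x)=\sum_{i,r}\max(p_{ir},q_{ir})+\sum_i\Big(\frac{|x_i|}L-\beta_i(Ax)\Big)_+ .$$
The first sum depends only on $Ax$. By Lemma 4.1, the second vanishes when $x$ is $k$-sparse. Any other minimizer $x'$ in (1.1) must then satisfy $|x_i'|\le L\beta_i(Ax)$ for all $i$. Its support lies in that of $x$, and independence of the corresponding columns gives $x'=x$.

The quantity $\|X\|_{(r)}$ is the sum of the $r$ largest eigenvalues of the Hermitian matrix with off-diagonal blocks $X$ and $X^*$. Its epigraph is represented by two matrix inequalities of order $2k$ and one scalar inequality [4]. Formula (1.2) uses $(n+1)k$ such terms. $\square$

### 4.3. *Proof of Lemma 3.1*

Take $t_i=i$ and $R=n$, and form $\beta_i$ from the first $2k$ coordinates of the data. The logarithms of $\kappa$, $L$ and $\Lambda$ are polynomial in $n$.

Singular values are 1-Lipschitz in the operator norm. Those of a rational matrix can be approximated in time polynomial in its size and the number of digits, by locating the roots of a characteristic polynomial. From $v$ we can therefore compute numbers $\hat\beta_i$ with
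$$|\hat\beta_i-\beta_i(Ax)|\le\eta,\qquad \eta=4nk^2\kappa^22^{-q}.$$

Put $T=\{i:\hat\beta_i>\eta\}$. By Lemma 4.1, $T$ lies in the support of $x$, and $|x_i|\le2L\eta$ for $i\notin T$. Let $\hat x$ minimize $\|A\hat x-v\|_2$ among vectors supported in $T$. Comparison with the restriction $x_T$ gives
$$\|A(\hat x-x)\|_2\le\|Ax_{T^c}\|_2+2\|Ax-v\|_2 .$$
The vector $\hat x-x$ is $k$-sparse, so (3.2) yields $\|\hat x-x\|_\infty\le2^{\mathrm{poly}(n)-q}$. Choose $q=p+\mathrm{poly}(n)$, round $\hat x$, and convert this polynomial-time algorithm into a circuit. $\square$

## 5. Exact Envelopes from Approximate Decoders

This section proves Lemma 3.2. The decoder finds the large entries of $x$. We project out their columns exactly, rescale, and repeat. Each discrete decision must be made by a continuous function, so it fails on some inputs. We run several copies, arranged so that on every sparse input most copies succeed.

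### 5.1. *Elementary Operations*

An *affine* ramp circuit may also use the constant 1. Such circuits perform the following operations exactly.

1. On bits, $1-\xi$ and $(\xi+\xi'-1)_+$ compute NOT and AND. So Boolean circuits can be simulated.
2. For a bit $\xi$ and $w\in[-1,1]$, we have $\xi w=(w+\xi-1)_+-(-w+\xi-1)_+$. So $w$ can be multiplied by an integer given in binary.
3. For $\alpha<\alpha'$, the comparator $\chi_{\alpha,\alpha'}(w)=\min\{1,(w-\alpha)_+/(\alpha'-\alpha)\}$ is 0 for $w\le\alpha$ and 1 for $w\ge\alpha'$.
4. A sorting network computes the median of an odd number of values. If most of the values lie in an interval, so does their median.

**Lemma 5.1.** *A $p$-bit decoder can be converted in polynomial time into an affine ramp circuit $f$ such that $\|f(Az)-z\|_\infty\le2^{-p}$ for all $k$-sparse $z$ with $\|Az\|_\infty=1$.*

*Proof.* Put $J=2d+1$. Suppose $w\in[0,2^{q+2})$ has fractional part at most $1-1/J$. Then the binary digits of $\lfloor w\rfloor$ can be extracted exactly. For $m=q+1,\dots,0$, apply $\chi_{2^m-1/J,\,2^m}$ to the current remainder, and subtract $2^m$ times the result.

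Given $y\in[-1,1]^d$, do this for each $j=0,\dots,J-1$ and each coordinate $l$, with $w=2^q(y_l+1)+j/J$. The number $2^{-q}\lfloor w\rfloor-1$ lies in $[-1,1]$ and is within $2^{-q}$ of $y_l$.

For each $l$, at most one $j$ violates the condition on the fractional part. So at least $d+1$ of the $J$ copies produce a valid input for the decoder. Simulate the decoder on each copy and take coordinatewise medians. $\square$

### 5.2. *One Round*

For $|T|\le k$, let $A_T$ consist of the columns indexed by $T$. Let $P_T$ be the orthogonal projector onto the orthogonal complement of their span. Put $\Delta_T=\det(A_T^TA_T)$, with $\Delta_\emptyset=1$.

The matrix $\Delta_TP_T$ has integer entries and is computable from $T$ in polynomial time. Hadamard's inequality gives $1\le\Delta_T\le\Lambda/d$, so
$$\|\Lambda^{-1}\Delta_TP_Tw\|_\infty\le\|w\|_\infty . \tag{5.1}$$

Let $x$ be $k$-sparse with support $S$, and let $T\subset S$. Then $P_TAx=A\tilde x$ for a vector $\tilde x$ that is supported in $S$ and agrees with $x$ off $T$. Also $P_TAx=P_TAx_{T^c}$. The first fact with (3.2), and the second with the definition of $\Lambda$, give
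$$\Lambda^{-1}\|x_{T^c}\|_\infty\le\|P_TAx\|_\infty\le\Lambda\|x_{T^c}\|_\infty . \tag{5.2}$$

Take $f$ from Lemma 5.1 with $p=p_0$. Fix a rational $\theta$ with $2^{1-p_0}\le\theta\le1/(4\Lambda)$. Define an affine ramp circuit $R_\theta(w,\xi)=(w',\xi')$ as follows. First set
$$\xi_i'=\max\{\xi_i,\ \chi_{\theta,2\theta}(|f_i(w)|)\}.$$
Feed $\xi'$ to a simulated Boolean circuit that maps an indicator vector $1_{T'}$ to the digits of $\Delta_{T'}P_{T'}$. Then use operation 2 to form $w'=\Lambda^{-1}\Delta_{T'}P_{T'}w$.

Call $\theta$ *good for $x$* if no ratio $|x_i|/|x_j|$ with $i,j\in S$ lies in the open interval $(\theta/(4\Lambda),\,4\Lambda\theta)$.

**Lemma 5.2.** *Let $\theta$ be good for $x$, let $T\subsetneq S$, and put $w=P_TAx/\|P_TAx\|_\infty$. Then*
$$R_\theta(w,1_T)=(\Lambda^{-1}\Delta_{T'}P_{T'}w,\ 1_{T'})$$
*for some $T'$ with $T\subsetneq T'\subset S$.*

*Proof.* We have $w=Az$, where $z$ is $k$-sparse and $z_i=x_i/\|P_TAx\|_\infty$ for $i\notin T$. Let $j\notin T$ maximize $|x_j|$. By (5.2), for $i\notin T$ the number $|z_i|$ is within a factor $\Lambda$ of $|x_i|/|x_j|$.

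Goodness leaves two cases. If this ratio is at most $\theta/(4\Lambda)$, then $|f_i(w)|\le\theta/4+\theta/2<\theta$. This covers all $i\notin S$. If it is at least $4\Lambda\theta$, then $|f_i(w)|\ge4\theta-\theta/2>2\theta$. This covers $i=j$.

For $i\in T$ we have $\xi_i'=1$ in any case. So $\xi'$ is the indicator of a set $T'$ as claimed, and the remaining operations are exact. $\square$

### 5.3. *Iteration*

Replace the constant 1 in $R_\theta$ by a new input $u$. This gives a ramp circuit $\tilde R_\theta$ with
$$\tilde R_\theta(w,\xi,u)=u\,R_\theta(w/u,\xi/u)\quad(u>0),\qquad \tilde R_\theta(0,0,0)=0 .$$
Start from $y^0=y$ and $b^0=0$. For $t=0,\dots,k-1$, put $u_t=\|y^t\|_\infty$ and
$$(y^{t+1},e^{t+1})=\tilde R_\theta\big(y^t,\ \min\{b^t,u_t\},\ u_t\big),\qquad b^{t+1}=\max\{b^t,e^{t+1}\},$$
with minima and maxima taken coordinatewise. This is a ramp circuit of polynomial size.

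Suppose $y=Ax$ and $\theta$ is good for $x$. We claim that for each $t\le k$ there are $T_t\subset S$ with $|T_t|\ge\min(t,|S|)$, and $\gamma_t\ge\Lambda^{-t}$, such that
$$y^t=\gamma_tP_{T_t}Ax,\qquad b_i^t=0\ \ (i\notin T_t),\qquad b_i^t\ge\max\{\|y^t\|_\infty,\Lambda^{-k}|x_i|\}\ \ (i\in T_t).$$

This holds for $t=0$. If $T_t=S$, all inputs to $\tilde R_\theta$ vanish and the state does not change.

Otherwise $u_t>0$ and $\min\{b^t,u_t\}=u_t1_{T_t}$. Lemma 5.2 supplies a larger set $T_{t+1}\subset S$ with
$$y^{t+1}=\gamma_t\Lambda^{-1}\Delta_{T_{t+1}}P_{T_{t+1}}Ax,\qquad e^{t+1}=u_t1_{T_{t+1}} .$$
By (5.1), $\|y^{t+1}\|_\infty\le u_t$. By (5.2), $u_t\ge\Lambda^{-t-1}|x_i|$ for every $i\notin T_t$. The claim follows by induction.

In particular $T_k=S$, so the output $\Lambda^kb^k$ satisfies (2.1) for this $x$.

### 5.4. *Choosing the Thresholds*

Use the values $\theta_m=(4\Lambda)^{-2m}$ for $m=1,\dots,2k^2+1$. By (3.1), all lie in the permitted range.

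The intervals $(\theta_m/(4\Lambda),4\Lambda\theta_m)$ are disjoint, and a $k$-sparse vector has at most $k^2$ ratios. So for every such vector, most of the $\theta_m$ are good. The coordinatewise median of the $2k^2+1$ outputs is therefore an envelope of order $k$. This proves Lemma 3.2. $\square$

## 6. Proof of Theorem 4

### 6.1. *The Ordinary and Sectional Thresholds*

Theorem 1 performs (N) and (S) for $\rho\le\frac12$.

If $d/2<k\le d$, choose a uniformly random pair of $k$-sets $S,S'$ with $|S\cup S'|=d+1$. Their union supports a nonzero kernel vector, so $A$ is not one-to-one on $\mathbf R^S\cup\mathbf R^{S'}$. Each of $S,S'$ is uniformly distributed. Hence at most half of the coordinate $k$-subspaces can be recovered. This settles tasks (N) and (S).

For (W), identify faces of $C$ with sign vectors. For a subcomplex $K$ of $\partial C$ we use the following notation.

- $U(K)$ is the union of the closed cones over its faces.
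- $\phi_k(K)$ is the fraction of the $2^k\binom nk$ faces with $k$ vertices that belong to $K$. It is nonincreasing in $k$.
- $\pi_\varepsilon(K)$ is the probability that $K$ contains a random sign vector whose entries are independent and equal to $+1,-1,0$ with probabilities $\varepsilon/2,\varepsilon/2,1-\varepsilon$.

If $X$ is binomial with parameters $n,\varepsilon$, monotonicity gives
$$\phi_k(K)\,\mathrm{Prob}\{X\le k\}\le\pi_\varepsilon(K)\le\phi_k(K)+\mathrm{Prob}\{X<k\}. \tag{6.1}$$

### 6.2. *The Lower Bound on $\bar\rho_W$*

For $I\subset\{1,\dots,n\}$, let $\alpha(I)$ be the largest size of a subset of $I$ containing no two consecutive integers. For a face $F$ with positive and negative supports $F^+$ and $F^-$, put $\nu(F)=\alpha(F^+)+\alpha(F^-)$. The faces with $\nu(F)\le d/2$ form a complex $K$.

The matrix of Theorem 1 is one-to-one on $U(K)$. To see this, suppose $x\ne x'$ lie in the cones over $F,F'\in K$ and $Ax=Ax'$. The vector $x-x'$ is orthogonal to all polynomials of degree less than $d$. It therefore has $d+1$ entries of alternating sign, since otherwise such a polynomial would match its signs.

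No two of the positive entries in this subsequence have consecutive indices, and each index lies in $F^+\cup F'^-$. The negative entries behave in the same way with $F^-\cup F'^+$. Hence $d+1\le\nu(F)+\nu(F')\le d$, a contradiction.

The number $\alpha(I)$ counts the elements in odd places within the runs of $I$. For a random set of density $p$, its mean is asymptotic to
$$n\sum_{j\ \mathrm{odd}}(1-p)p^j=\frac{np}{1+p}.$$
Changing one element changes $\alpha$ by at most 1, so its variance is $O(n)$. Taking $p=\varepsilon/2$, we find $2\nu/n\to4\varepsilon/(2+\varepsilon)$ in probability. Thus $\pi_\varepsilon(K)\to1$ whenever $\varepsilon<2\delta/(4-\delta)$. With (6.1), this gives the lower bound in (1.3).

### 6.3. *The Upper Bound on $\bar\rho_W$*

We use two known theorems.

- Every simplicial fan in $\mathbf R^d$ is a subfan of a complete simplicial fan [25].
- Let $\Sigma$ be a simplicial $(d-1)$-sphere and $\mathbf F$ an infinite field of characteristic 2. The quotient of the face ring $\mathbf F[\Sigma]$ by $d+1$ generic linear forms vanishes in all degrees greater than $d/2$. This is a consequence of the hard Lefschetz theorem for spheres [1], [24], [18].

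Suppose $A$ is one-to-one on $U(K)$. The images of the cones then form a simplicial fan in $\mathbf R^d$. So $K$ is a subcomplex of a simplicial $(d-1)$-sphere $\Sigma$, and $\mathbf F[K]$ is a quotient of both $\mathbf F[\Sigma]$ and $\mathbf F[\partial C]$.

The ring $\mathbf F[\partial C]$ is Cohen–Macaulay of dimension $n\ge d+1$, with Hilbert series $(1+t)^n/(1-t)^n$ [27]. Its quotient by $d+1$ generic linear forms therefore has Hilbert series
$$\sum_ig_it^i=\frac{(1+t)^n}{(1-t)^{n-d-1}} .$$
Choose the forms generically for both rings at once. As a module over the polynomial ring in these forms, $\mathbf F[K]$ needs at most $g_i$ generators in degree $i\le d/2$, and none in higher degrees. Comparing Hilbert series, for $0<t<1$,
$$\sum_{F\in K}\Big(\frac t{1-t}\Big)^{|F|}\le\frac1{(1-t)^{d+1}}\sum_{i\le d/2}g_it^i ,$$
where $|F|$ is the number of vertices of $F$, and the empty face is included.

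Put $t=\varepsilon/(2-\varepsilon)$ and divide by $(1+t)^n/(1-t)^n$. The left side becomes $\pi_\varepsilon(K)$. We obtain
$$\pi_\varepsilon(K)\le\mathrm{Prob}\{Y\le d/2\},$$
where $\mathrm{Prob}\{Y=i\}$ is proportional to $g_it^i$.

The variable $Y$ is a sum of independent terms: $n$ Bernoulli variables of mean $\varepsilon/2$, and $n-d-1$ geometric variables of mean $\varepsilon/(2-2\varepsilon)$. So, in probability,
$$\frac Yn\to\frac\varepsilon2+\frac{(1-\delta)\varepsilon}{2(1-\varepsilon)} .$$
This limit exceeds $\delta/2$ exactly when $\varepsilon>1-\sqrt{1-\delta}=\delta/(1+\sqrt{1-\delta})$.

If $\rho>1/(1+\sqrt{1-\delta})$, choose such an $\varepsilon$ below $\rho\delta$. Then (6.1) gives $\phi_k(K)\to0$, uniformly in $A$ and $K$. This proves the upper bound in (1.3).

### 6.4. *Reaching $\bar\rho_W$ by Linear Programming*

We concatenate a code of constant length with the code of Theorem 1. Let $\rho<\bar\rho_W(\delta)$. Choose $\rho'>\rho$ and matrices that are one-to-one on sets $U(K)$ with $\phi_{k'}(K)\to1$, where $k'=\lfloor\rho'd\rfloor$.

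*The inner code.* We first save a few rows. Choose $\gamma>0$ and $\varepsilon$ with
$$\rho\delta<\varepsilon<\frac{\rho'\delta-\gamma}{1-\gamma},$$
and put $j=\lfloor\gamma n\rfloor$. By averaging, some face $F\in K$ with $j$ vertices has a link $K_0$, on the remaining $m=n-j$ coordinates, with $\phi_{k'-j}(K_0)\ge\phi_{k'}(K)$.

The $j$ columns belonging to $F$ are independent. Reducing the other columns modulo their span gives a matrix $V$ with $r=d-j$ rows. It is one-to-one on $U(K_0)$, because every vector supported on the coordinates of $F$ is a difference of two vectors in the cone over $F$.

Define $\eta>0$ by $(\delta-\gamma)/(1-\gamma)=\delta-4\eta$. By (6.1), we may fix one pair $(V,K_0)$ with
$$r/m\le\delta-3\eta,\qquad \pi_\varepsilon(K_0)>1-\eta/2 .$$
From now on $m$ and $r$ are constants.

The set $U(K_0)-U(K_0)$ is a finite union of closed cones, and it meets $\ker V$ only at 0. So for some integer $M$,
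$$\|x-x'\|_\infty\le M\|Vx-Vx'\|_1,\qquad x,x'\in U(K_0).$$
After a small perturbation and an increase of $M$, we may take $V$ rational. Define
$$D_i(v)=\inf_{x\in U(K_0)}\{x_i+M\|v-Vx\|_1\}.$$
This is finite, and $D(Vx)=x$ on $U(K_0)$. By linear programming duality on each cone, $D_i$ is a finite minimum of finite maxima of rational linear forms. It is thus computed by a ramp circuit of constant size.

*The concatenation.* For large $n$, divide the coordinates into blocks of length $m$, with fewer than $m$ left over. Measure each block with $V$. Also measure the whole vector with the Vandermonde matrix $A'$ having $2\lfloor\eta n\rfloor$ rows. This uses at most $\lfloor\delta n\rfloor$ rows; add zero rows if necessary.

Let $K_n$ consist of the sign vectors for which the blocks not in $K_0$, together with the leftover coordinates, occupy at most $\lfloor\eta n\rfloor$ positions. The law of large numbers gives $\pi_\varepsilon(K_n\cap-K_n)\to1$.

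Let $c(y)$ be obtained by applying $D$ to each block, with zeros in the leftover positions. Let $b'$ be the envelope of order $\lfloor\eta n\rfloor$ for $A'$ given by Lemmas 3.1 and 3.2. Put
$$b(y)=b'\big(A'x-A'c(y)\big).$$
This is a function of $y$, because $A'x$ is part of $y$.

For $x\in U(K_n)$, the vector $x-c(y)$ is $\lfloor\eta n\rfloor$-sparse, so $c,b$ trap $x$. Lemma 2.1 gives a norm of polynomial LP size that recovers all of $U(K_n\cap-K_n)$. Since $\rho\delta<\varepsilon$, (6.1) shows that it performs (W). This completes the proof of Theorem 4. $\square$

## Appendix

*Proof of Theorem 5*

We combine the volume argument of [19] with Lozanovskii's factorization [20].

Put $m=k/2$. For each $m$-set $S$, let $x^S$ maximize $\prod_{i\in S}x_i$ among nonnegative vectors supported in $S$ with $N_u(x)\le1$. First-order optimality gives
$$N_u(x)\ge\frac1m\sum_{i\in S}\frac{x_i}{x_i^S}\qquad\text{for all $x$ supported in }S.$$
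Setting coordinates to zero does not increase an unconditional norm. Restricting $x^S-x^{S'}$ to $S\setminus S'$ therefore gives
$$N_u(x^S-x^{S'})\ge|S\setminus S'|/m .$$

There is a family of at least $(n/4m)^{m/2}$ sets of size $m$ whose pairwise intersections have fewer than $m/2$ elements [13, Lemma 10.12].

Give the range of $A$ the quotient norm $\|y\|=\min\{N(x):Ax=y\}$. By hypothesis, $\|Ax\|=N(x)$ for all $k$-sparse $x$. For $S$ in the family, the points $Ax^S$ thus have norm at most $D$ and mutual distances greater than $\frac12$.

The balls of radius $\frac14$ about these points are disjoint and lie in a ball of radius $D+\frac14$. Comparing volumes gives $(n/4m)^{m/2}\le(1+4D)^d$. $\square$
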